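# Soft Exploration Consistency Can Replace Reward Consensus in Decentralized Bandits on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized UCB algorithms commonly average reward estimates over a network, and some add a rule that keeps the agents' pull counts consistent. We show that a suitable consistency rule makes the averaging unnecessary. There are $N$ agents on a connected undirected graph and $M$ arms with independent rewards in $[0,1]$. An agent sees its own rewards and its neighbors' pull counts, and adds to its UCB index a smooth function of how far it lags on each arm. The agents know $N$, symmetric edge weights, and a lower bound on the spectral gap $\lambda$, which we take to be tight in this summary. When the arm means are common to all agents, the average regret is at most $22\sqrt{MT/N}+O(M\lambda^{-1}\log T+M\log^2(NT))$. The leading term is, up to a constant, the minimax rate with unrestricted communication. With a stronger coupling, every individual agent has the same rate, with $N/\lambda$ in place of $1/\lambda$ in the remainder. With a coupling tuned to the horizon, the rule also learns the arm of best network-average mean when the agents' means differ. In contrast, the usual hard catch-up rule with private UCB indices has worst-case regret $\Omega(\sqrt T)$ on the complete graph with two arms whenever $N\ge13\log(2T)$.

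## 1 Introduction

In a decentralized multi-armed bandit problem, the agents of a network face the same arms and try to learn faster together than each could alone. The algorithm `Dec_UCB` of Zhu, Mulle, Smith, Koppel and Liu [1] uses two channels. Through the first, agents run consensus on reward estimates. Through the second, they track the largest pull count of each arm, and an agent that has fallen behind is forced to catch up. In [1] the first channel produces the statistical gain, while the second, called exploration consistency, only protects the first against badly sampled estimates.

A lag in pull counts is itself informative, however. An agent gets ahead on an arm when its private data on that arm look better than its neighbors' data. This suggests a question.

*If the reward channel is removed, can exploration consistency do the averaging by itself, with the full worst-case gain of pooling all samples?*

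The answer depends on how consistency is enforced. A hard catch-up rule lets the most optimistic agent lead, and we show that it can then give no worst-case gain. A soft rule, which puts a price on the lag, gives the full factor $\sqrt N$.

**Technical Challenges:** In the worst case the gaps are so small that no agent can detect them from its own data. The private errors must therefore cancel, although nobody is told them. The price must react to errors of size $n^{-1/2}$ after $n$ pulls, yet one pull must change it by much less than that. Moreover, the agents' sample sizes differ and depend on the rewards, which biases the average of their sample means.

**Contributions:** We propose an index rule, `Lag_UCB`, for connected undirected graphs.

1. With common means, it has regret $O(\sqrt{MT/N})$ plus a network-dependent term that is polylogarithmic in $T$ (Theorem 1). If the spectral gap is bounded below, the average regret is $O(\sqrt{MT/N}+M\log^2(NT))$ for all $N$ and $T$.
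2. With arbitrary agent-dependent means and a known horizon, every agent has regret $O(\sqrt{MT\log T/\lambda})$, plus lower-order terms, against the arm of best average mean (Corollary 1).
3. With common means, a unique best arm and a known horizon, another confidence function gives regret $O(\sum_k\log T/(N\Delta_k))$ plus a remainder that does not involve the gaps (Theorem 2).
4. On large complete graphs with two arms, no confidence function that is nonincreasing in the pull count gives the hard rule a worst-case gain (Theorem 3).

**Related Work:** With reward messages, gossip gives an $N$-fold gain in average regret, up to a term depending on the spectral gap [3]. It also handles agent-dependent means [4]. Barnea, Lancewicki and Mansour [2] relay rewards and obtain individual regret $O(\sqrt{MT\log T/N}+M^2+M\sqrt{\log T})$ on any connected graph. Our leading term is smaller by $\sqrt{\log T}$ and uses no reward messages. Their remainder has the advantage of not depending on the graph.

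Exchanging only arm recommendations gives asymptotically optimal total regret on a fixed instance [5]. The worst-case bound in [6] for such messages does not go below order $\sqrt T$, however large $N$ is.

The closest algorithms to ours are those of Lupu, Durand and Precup [7, 8], who modify UCB using the observed actions of others. The idea of making the index depend on other agents' counts is theirs. The work [7] is empirical, and [8] proves logarithmic regret for a learner watching a target. In a related joint-action model with private rewards, Nguyen, Parada and Chang [9] obtain a leading term that does not fall with the number of players, and ask whether observed actions can aggregate estimates. We know of no earlier $\sqrt{MT/N}$ guarantee from observed actions alone.

Pulls can also be used as code symbols to transmit statistics, as in [10], and we do not claim that our rates are beyond the reach of such protocols. `Lag_UCB` has no code, phases or leader, and it tolerates stale counts (Remark 2). Our reading of accumulated disagreement as a Lagrange multiplier comes from dual methods for consensus. See in particular Zhu and Chen [11], who use one-bit exchanges for distributed detection with fixed data. Removing the logarithm from the minimax rate by enlarging the bonus of rarely pulled arms goes back to MOSS [12].

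## 2 Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. The neighbor graph $\mathbb G$ is undirected and connected, with edge set $\mathcal E$. The $s$-th pull of arm $k$ by agent $i$ returns $X_{i,k}(s)\in[0,1]$. These variables are independent, and their law depends only on $(i,k)$ and has mean $\mu_{i,k}$. Put
$$\mu_k=\frac1N\sum_i\mu_{i,k},\qquad \Delta_k=\mu_1-\mu_k,\qquad \beta=\max_{i,k}|\mu_{i,k}-\mu_k|,$$
where arm 1 has the largest $\mu_k$. The setting of [1] is $\beta=0$.

At time 0, every agent pulls every arm once. In round $t\ge1$, agent $i$ pulls one arm $a_i(t)$. Let $n_{i,k}(t)$ be its number of pulls of arm $k$ through time $t$, and let $\bar x_{i,k}(t)$ be the mean of the rewards from these pulls. An agent observes only its own rewards and its neighbors' pull counts. The individual and average regrets are
$$R_i(T)=\sum_k\Delta_k\,\mathbf E\,n_{i,k}(T),\qquad \bar R(T)=\frac1N\sum_iR_i(T).$$

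Edges carry weights $w_{ij}=w_{ji}>0$ with $\sum_{j:\{i,j\}\in\mathcal E}w_{ij}\le1$. For $f\in\mathbb R^N$ with average $\bar f$, let
$$\mathcal D(f)=\sum_{\{i,j\}\in\mathcal E}w_{ij}(f_i-f_j)^2 .$$
The spectral gap $\lambda$ is the largest number such that $\lambda\sum_i(f_i-\bar f)^2\le\mathcal D(f)$ for all $f$. The Metropolis weights of [1] are admissible. So is $w_{ij}=1/N$, which gives $\lambda=1$ on the complete graph and $\lambda\ge N^{-3}$ on every connected graph.

## 3 Algorithm

**Lag term:** For each arm $k$, agent $i$ computes
$$F_{i,k}(t)=\sum_{j:\{i,j\}\in\mathcal E}w_{ij}\left[\left(\frac{2n_{j,k}(t)}{n_{i,k}(t)+n_{j,k}(t)}\right)^2-1\right].\tag{1}$$
A neighbor that is ahead on arm $k$ contributes a positive amount, and one that is behind contributes a negative amount.

**Reward estimate:** The consensus variable of [1] is replaced by
$$z_{i,k}(t)=\bar x_{i,k}(t)+\gamma F_{i,k}(t),$$
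where the coupling $\gamma>0$ is the same for all agents.

**Decision making:** In round $t$, agent $i$ pulls the arm that maximizes
$$Q_{i,k}(t)=z_{i,k}(t-1)+c\big(t,n_{i,k}(t-1)\big)+\frac{\log t}{n_{i,k}(t-1)},\tag{2}$$
breaking ties by arm label. The confidence function $c(t,n)\ge0$ is nondecreasing in $t$ and nonincreasing in $n$. Pseudocode is in Appendix A.

**Key Design Ideas:** An agent that overestimates an arm pulls it more often. This lowers its own index and raises those of its neighbors by nearly the same amount. The function in (1) is chosen to have two properties.

First, it is minus the gradient of a nonnegative energy. The lag terms of the pulled arms therefore telescope, up to a logarithmic error.

Second, the lag terms of any one arm sum over the network to a nonnegative quadratic form in the relative lags. This surplus pays for the bias caused by unequal sample sizes.

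Consequently, only the network average of the indices has to be optimistic, and the confidence width can shrink by $\sqrt N$.

### 3.1 Results

Write
$$\ell=\log(eNT),\qquad \Gamma=2\gamma M\log(T+1)+3M\ell^2 .$$

**Theorem 1.** *Suppose that $\mathbb G$ is undirected and connected, and that all agents run `Lag_UCB` with $\gamma\ge80/\lambda$ and*
$$c(t,n)=\frac{3(t/M)^{1/4}}{\sqrt N\,n^{3/4}} .$$
*Then, for every $T\ge1$,*
$$\bar R(T)\le B:=22\sqrt{\frac{MT}{N}}+\frac{4\beta^2T}{\gamma\lambda}+\Gamma .$$
*If also $\gamma\ge2N/\lambda$, then $R_i(T)\le2B$ for every agent $i$.*

**Lower Bound:** A single learner making $n\ge M$ pulls has regret at least $\sqrt{Mn}/20$ on some Bernoulli instance [13, proof of Theorem 5.1]. Such a learner can simulate the whole network with $N(T+M)$ pulls. Hence every algorithm, even with unrestricted communication, has $\bar R(T)\ge\sqrt{MT/N}/20$ on some instance with $\beta=0$. The leading term of Theorem 1 is thus optimal up to a universal constant.

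**Remark 1.** For $\beta=0$, neither $c$ nor $\gamma$ needs to depend on the horizon. With $w_{ij}=1/N$, the value $\gamma=40N^4$ meets both conditions on every connected graph, so knowing $N$ suffices. If the weighted graph is vertex-transitive and the agents have identical reward laws, then $R_i=\bar R$ by symmetry. In that case $\gamma=80/\lambda$ already controls each agent.

The next statement concerns a setting in which the best arm need not be any agent's own best arm. It follows from Theorem 1 and $\beta\le1$.

**Corollary 1.** *In Theorem 1, take $\gamma=40N/\lambda+\sqrt{2T/(\lambda M\log(T+1))}$. Then, for arbitrary means $\mu_{i,k}$, every agent satisfies*
$$R_i(T)=O\left(\sqrt{\frac{MT\log(T+1)}{\lambda}}+\frac{NM\log(T+1)}{\lambda}+M\ell^2\right),$$
*with a universal implied constant.*

**Theorem 2.** *Suppose that $\mathbb G$ is undirected and connected, $\beta=0$, and $\Delta_k>0$ for $k\ge2$. If all agents run `Lag_UCB` with $\gamma\ge40N/\lambda$ and $c(t,n)=\sqrt{\log T/(Nn)}$, then every agent satisfies*
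$$R_i(T)\le\sum_{k\ge2}\frac{16(1+\log T)}{N\Delta_k}+4\Gamma .$$

Because $\Gamma$ is of order $\log^2T$, this bound is useful for small gaps. It is not a statement about the limit $T\to\infty$ on a fixed instance.

To describe the hard rule, take `Dec_UCB` and replace its consensus estimate by the private mean. Agent $i$ maintains $m_{i,k}(t+1)$, the maximum of $n_{i,k}(t+1)$ and the values $m_{j,k}(t)$ of its neighbors, starting from $m_{i,k}(0)=1$. It forms the set
$$\mathcal A_i(t)=\{k:n_{i,k}(t)\le m_{i,k}(t)-M\}.$$
In round $t+1$ it pulls an arm of $\mathcal A_i(t)$ if there is one. Otherwise it maximizes $\bar x_{i,k}(t)+C(t,n_{i,k}(t))$.

**Theorem 3.** *Let $\mathbb G$ be complete, $M=2$ and $N\ge13\log(2T)$. There is an instance with identical reward laws across agents on which the hard rule has $R_i(T)\ge\sqrt T/400$ for every agent $i$ and every real-valued $C(t,n)$ that is nonincreasing in $n$.*

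For $N=T$ large, the hard rule therefore has regret $\Omega(\sqrt T)$ on this instance. By Theorem 1 and Remark 1, `Lag_UCB` with $w_{ij}=1/N$ and $\gamma=80$ has regret $O(\log^2T)$ at every agent.

**Remark 2.** Suppose that agents evaluate (1) using neighbors' counts that are up to $D$ rounds old, and add $2\gamma D/n_{i,k}(t-1)$ to (2). Then Theorems 1 and 2 hold with $\Gamma$ increased by $2\gamma DM(1+\log T)$. The proof is at the end of B.4.

## 4 Conclusion

On connected undirected graphs with common means, pricing the lag in pull counts recovers the minimax rate of pooling, up to a network-dependent polylogarithmic remainder. Unlike `Dec_UCB`, the rule uses the network size and a bound on the spectral gap. We have not removed these inputs or treated directed graphs. We also do not know whether a rule of this kind keeps the factor $\sqrt N$ when the agents' means differ by a constant.

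## A Pseudocode

**Algorithm 1:** `Lag_UCB` at agent $i$

**Input:** the weights $w_{ij}$ of its edges, $\gamma$, $c(\cdot,\cdot)$

1. Pull each arm once. Set its own and its neighbors' counts to 1.
2. For $t=1,2,\dots$:
   - Compute $F_{i,k}(t-1)$ and $Q_{i,k}(t)$ for all $k$ from (1) and (2).
   - Pull $a_i(t)=\arg\max_kQ_{i,k}(t)$, and update that arm's count and sample mean.
   - Observe the neighbors' pulls and update their counts.

## B Analysis and Proofs

B.1 collects standard estimates. B.2 proves the two properties of the lag term and derives the basic regret inequality. B.3 bounds its random terms, and B.4 and B.5 prove the theorems. Throughout B.2–B.4 we assume $\gamma\lambda\ge80$.

### B.1 Preliminaries

Let
$$S_{i,k}(s)=\sum_{r\le s}\big(X_{i,k}(r)-\mu_{i,k}\big),\qquad \xi_{i,k}(s)=\frac{S_{i,k}(s)}s,\qquad Y_k=\max_{i,\;s\le T+1}\sqrt s\,|\xi_{i,k}(s)| .$$
For an integer $L\ge1$, define the truncated pooled sum
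$$\Sigma_L(t)=\sum_iS_{i,1}\big(\min\{n_{i,1}(t),L\}\big).$$

**Lemma 1.** *For $y\ge0$,*
$$\mathbf E\big(s\,\xi_{i,k}(s)^2-y\big)^+\le e^{-2y},\qquad \mathbf EY_k^2\le\ell,\qquad \mathbf P\big(\Sigma_L(t)\le-y\big)\le e^{-2y^2/(NL)} .$$

**Proof:** Hoeffding's inequality [14] gives $\mathbf P(s\xi_{i,k}(s)^2>v)\le2e^{-2v}$, and integrating proves the first bound. Taking $y=\log(NT)$ gives
$$\mathbf EY_k^2\le y+N(T+1)e^{-2y}\le\ell .$$
The actions of a round are determined by earlier rewards. By Hoeffding's lemma,
$$\exp\Big(-\theta\Sigma_L(t)-\frac{\theta^2}8\sum_i\min\{n_{i,1}(t),L\}\Big)$$
is therefore a supermartingale with mean at most 1. Markov's inequality with $\theta=4y/(NL)$ gives the last bound. ∎

We will also use the following inequality. For integers $1\le a\le b$ and $Y\ge0$,
$$Y\sum_{s=a}^{b-1}s^{-1/2}\le(1+\sqrt2)\,Y(\sqrt b-\sqrt a)\le(\sqrt b-\sqrt a)^2+\tfrac32Y^2 .\tag{3}$$

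The median of $N$ numbers means the $\lceil N/2\rceil$-th smallest. At least half of the numbers are at most the median, and at least half are at least the median.

**Lemma 2.** *If $f\in\mathbb R^N$ has median $f_*$, then*
$$\sum_i(f_i-f_*)^2\le\frac{2\mathcal D(f)}\lambda,\qquad \max_{i,j}(f_i-f_j)^2\le\frac{2\mathcal D(f)}\lambda .$$

**Proof:** A median minimizes the sum of absolute deviations, so
$$|f_*-\bar f|\le\frac1N\sum_i|f_i-f_*|\le\frac1N\sum_i|f_i-\bar f| .$$
Hence $N(f_*-\bar f)^2\le\sum_i(f_i-\bar f)^2$, and the first sum is at most $2\sum_i(f_i-\bar f)^2$. The same upper bound holds for $(f_i-f_j)^2$. Now use the definition of $\lambda$. ∎

### B.2 Exploration Consistency of `Lag_UCB`

Define the relative lags and the terminal energies by
$$u_{ij,k}(t)=\frac{n_{j,k}(t)-n_{i,k}(t)}{n_{j,k}(t)+n_{i,k}(t)},\qquad V_k=\sum_{\{i,j\}\in\mathcal E}w_{ij}\frac{\big(n_{j,k}(T)-n_{i,k}(T)\big)^2}{n_{j,k}(T)+n_{i,k}(T)},$$
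and let $V=\sum_kV_k$. Put $r_{i,k}=\sqrt{n_{i,k}(T)}$. Let $\bar r_k$ and $\bar n_k$ be the averages over $i$ of $r_{i,k}$ and $n_{i,k}(T)$.

Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$,
$$\mathcal D(r_{\cdot,k})\le V_k .\tag{4}$$
In particular, $n_{i,k}(T)\le2\bar r_k^2+2(r_{i,k}-\bar r_k)^2\le2\bar n_k+2V_k/\lambda$. As $\Delta_k\le1$, this gives
$$R_i(T)\le2\bar R(T)+\frac2\lambda\mathbf EV .\tag{5}$$

**Lemma 3.** *For any sequence of actions,*
$$\sum_iF_{i,k}(t)=2\sum_{\{i,j\}\in\mathcal E}w_{ij}\,u_{ij,k}(t)^2,\tag{6}$$
$$\sum_{t=1}^T\sum_iF_{i,a_i(t)}(t-1)\le-V+2NM\log(T+1).\tag{7}$$

**Proof:** With $u=u_{ij,k}$, the edge $\{i,j\}$ contributes $w_{ij}(2u+u^2)$ to $F_{i,k}$ and $w_{ij}(-2u+u^2)$ to $F_{j,k}$. This proves (6).

Fix an edge, an arm $k$ and a round $t$. Let $\delta=n_{j,k}-n_{i,k}$, $\sigma=n_{j,k}+n_{i,k}$ and $u=\delta/\sigma$ at time $t-1$. Let $x,y\in\{0,1\}$ indicate whether $i$ and $j$, respectively, pull $k$ in round $t$. The new values are $\delta'=\delta+y-x$ and $\sigma'=\sigma+x+y$. We have
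$$\frac{\delta'^2}{\sigma'}=2u\delta'-u^2\sigma'+\frac{(\delta'-u\sigma')^2}{\sigma'},\qquad \frac{\delta^2}{\sigma}=2u\delta-u^2\sigma .$$
Subtracting gives
$$x(2u+u^2)+y(-2u+u^2)=\frac{\delta^2}{\sigma}-\frac{\delta'^2}{\sigma'}+\frac{\big(y(1-u)-x(1+u)\big)^2}{\sigma'} .$$
Because $|u|\le1$, the last term is at most $4(x+y)/\sigma'\le4\log(\sigma'/\sigma)$.

Initially $\delta=0$ and $\sigma=2$, and at time $T$ we have $\sigma\le2(T+1)$. Multiply by $w_{ij}$ and sum over rounds, arms and edges. The total edge weight is at most $N/2$, and (7) follows. ∎

Two random quantities control the regret. The first is the estimation error and bonus collected on arm $k$. The second is the average optimism about arm 1:
$$P_k=\frac1N\sum_i\sum_{s=1}^{n_{i,k}(T)-1}\big(\xi_{i,k}(s)+c(T,s)\big),\qquad H(t)=\frac1N\sum_iQ_{i,1}(t)-\mu_1 .$$

**Lemma 4.** *The regret satisfies*
$$\bar R(T)+\frac{3\gamma}{4N}\mathbf EV\le\sum_k\mathbf EP_k-\sum_{t=1}^T\mathbf EH(t)+\frac{4\beta^2T}{\gamma\lambda}+\Gamma-\frac32M\ell-2 .$$

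**Proof:** Sum the inequality $Q_{i,1}(t)\le Q_{i,a_i(t)}(t)$ over rounds and average over agents. Agent $i$ selects arm $k$ exactly once at each count $s=1,\dots,n_{i,k}(T)-1$. The terms $(\log t)/s$ contribute at most $M\log T\,(1+\log T)\le M\ell^2$. With (7),
$$T\mu_1+\sum_tH(t)\le\frac1N\sum_{i,k}\mu_{i,k}\big(n_{i,k}(T)-1\big)+\sum_kP_k+M\ell^2-\frac\gamma NV+2\gamma M\log(T+1).\tag{8}$$

Since $\sum_i(\mu_{i,k}-\mu_k)=0$, the cost of replacing $\mu_{i,k}$ by $\mu_k$ in the first sum is
$$\frac1N\sum_{i,k}(\mu_{i,k}-\mu_k)(r_{i,k}-\bar r_k)(r_{i,k}+\bar r_k).$$
By (4), $\sum_{i,k}(r_{i,k}-\bar r_k)^2\le V/\lambda$. Also $\sum_{i,k}(r_{i,k}+\bar r_k)^2\le4N(T+M)$. By Cauchy–Schwarz, the cost is at most
$$2\beta\sqrt{\frac{V(T+M)}{N\lambda}}\le\frac{\gamma V}{4N}+\frac{4\beta^2T}{\gamma\lambda}+\frac M{20}.$$

The initial pulls add at most $M$ to the regret. Finally, $M\ge2$ and $\ell\ge\log(2e)$ give $M\ell^2+\frac{21}{20}M\le3M\ell^2-\frac32M\ell-2$. Taking expectations in (8) proves the lemma. ∎

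### B.3 Averaging of the Private Errors

We first bound the errors collected on the pulled arms.

**Lemma 5.** *For every arm $k$ and every $\theta>0$,*
$$\mathbf E\,\frac1N\sum_i\sum_{s=1}^{n_{i,k}(T)-1}\xi_{i,k}(s)\le2\theta\,\mathbf E(\bar n_k-1)+\frac1{2N\theta}+\frac{2\,\mathbf EV_k}{N\lambda}+\frac32\ell .$$

**Proof:** Let $\nu$ be the median of the counts $n_{i,k}(T)$, so that $\nu-1\le2(\bar n_k-1)$. Change the upper limit of each inner sum to $\nu-1$. By (3), (4) and Lemma 2, this costs at most
$$\frac1N\sum_i(r_{i,k}-\sqrt\nu)^2+\frac32Y_k^2\le\frac{2V_k}{N\lambda}+\frac32Y_k^2 .$$
With $\bar\xi(s)=\frac1N\sum_i\xi_{i,k}(s)$, what remains is
$$\sum_{s<\nu}\bar\xi(s)\le\theta(\nu-1)+\sum_{s\ge1}\big(\bar\xi(s)-\theta\big)^+ .$$
Each $\bar\xi(s)$ is the average of a fixed set of $Ns$ independent variables. By Hoeffding's inequality, the last series has expectation at most
$$\int_\theta^\infty\sum_{s\ge1}e^{-2Nsy^2}\,dy\le\int_\theta^\infty\frac{dy}{2Ny^2}=\frac1{2N\theta}.$$
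Lemma 1 bounds $\mathbf EY_k^2$. ∎

Next we show that the average index of arm 1 dominates an index built from pooled rewards. Let
$$\zeta(t)=\frac1{4N}\sum_i\sum_{s=1}^t\big(s\,\xi_{i,1}(s)^2-4\log t\big)^+ .$$
By Lemma 1, $\sum_{t\ge1}\mathbf E\zeta(t)\le\sum_{t\ge1}t^{-7}/4\le1$.

**Lemma 6.** *(a) If $\nu$ is the median of the counts $n_{i,1}(t-1)$ and $2\nu\le L\le4\nu$, then*
$$H(t)\ge\frac{\Sigma_L(t-1)}{N\nu}+\frac12c(t,\nu)-\zeta(t).$$
*(b) If $\gamma\ge4N/\lambda$ and $\nu$ is the maximum of these counts, then*
$$H(t)\ge\frac{\Sigma_\nu(t-1)}{N\nu}+c(t,\nu)-\zeta(t).$$

**Proof:** Omit the arm index 1 and the time $t-1$, and write $\xi_i=\xi_i(n_i)$. Then
$$H(t)=\frac1N\sum_i\Big(\xi_i+\gamma F_i+c(t,n_i)+\frac{\log t}{n_i}\Big).$$
Since $1\le n_i\le t$,
$$\frac1N\sum_i\Big(\frac{\log t}{n_i}-\frac{\xi_i^2}4\Big)\ge-\zeta(t).\tag{9}$$

Put $f_i=\min\{n_i/\nu,2\}$. If $n_i\le2\nu$, then
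$$\xi_i=\frac{S_i(n_i)}\nu+(1-f_i)\xi_i\ge\frac{S_i(n_i)}\nu-(1-f_i)^2-\frac{\xi_i^2}4 .\tag{10}$$
If $n_i\le n_j$, then $f_i\ge f_jn_i/n_j$, and hence
$$0\le f_j-f_i\le f_j\frac{n_j-n_i}{n_j}\le2f_j|u_{ij}| .\tag{11}$$

(a) If $n_i>2\nu$, then $(1-f_i)^2=1$, $\xi_i\ge-1$ and $S_i(\min\{n_i,L\})/\nu\le4$. Together with (10), this shows that every agent satisfies
$$\xi_i\ge\frac{S_i(\min\{n_i,L\})}\nu-5(1-f_i)^2-\frac{\xi_i^2}4 .$$
The median of $f$ is 1. By Lemma 2, (11) and (6),
$$5\sum_i(1-f_i)^2\le\frac{10}\lambda\mathcal D(f)\le\frac{80}\lambda\sum_iF_i\le\gamma\sum_iF_i .$$
At least half of the agents have $c(t,n_i)\ge c(t,\nu)$. Averaging over $i$ and using (9) proves (a).

(b) Now $\max_if_i=1$, so (10) applies to all agents. By Lemma 2, (11) and (6),
$$(1-f_i)^2\le\frac2\lambda\mathcal D(f)\le\frac4\lambda\sum_jF_j\le\frac\gamma N\sum_jF_j .$$
Every agent has $c(t,n_i)\ge c(t,\nu)$. Averaging and using (9) proves (b). ∎

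### B.4 Regret Upper Bounds

**Proof of Theorem 1:** Each agent has $\sum_k(n_{i,k}(T)-1)=T$. Using $\sum_{s\le n}s^{-3/4}\le4n^{1/4}$ and concavity,
$$\sum_k\sum_{s=1}^{n_{i,k}(T)-1}c(T,s)\le\frac{12(T/M)^{1/4}}{\sqrt N}M^{3/4}T^{1/4}=12\sqrt{\frac{MT}N}.$$
Adding Lemma 5 with $\theta=\frac12\sqrt{M/(NT)}$ over the arms gives
$$\sum_k\mathbf EP_k\le14\sqrt{\frac{MT}N}+\frac{2\,\mathbf EV}{N\lambda}+\frac32M\ell .\tag{12}$$

Apply Lemma 6(a), taking $L=2^{p+2}$ when $2^p\le\nu<2^{p+1}$. In that range,
$$\tfrac12N\nu\,c(t,\nu)\ge y_p:=\tfrac32\sqrt N\,(t/M)^{1/4}\,2^{p/4}.$$
Therefore
$$-H(t)\le\zeta(t)+\sum_{p\ge0}\frac{\big(-\Sigma_{2^{p+2}}(t-1)-y_p\big)^+}{N2^p}.$$
Set $A=\frac98\sqrt{t/M}$, so that $y_p^2/(N2^{p+1})=A2^{-p/2}$. By Lemma 1, the series has expectation at most
$$\sum_{p\ge0}\frac1{N2^p}\int_{y_p}^\infty e^{-y^2/(N2^{p+1})}\,dy\le\sqrt{\frac\pi{2N}}\sum_{p\ge0}2^{-p/2}e^{-A2^{-p/2}} .$$
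The $p$-th term of the last sum is at most $(2+\sqrt2)\int e^{-Av}\,dv$, with the integral taken over $[2^{-(p+1)/2},2^{-p/2}]$. The whole expression is thus at most
$$\sqrt{\frac\pi{2N}}\;\frac{2+\sqrt2}A\le4\sqrt{\frac M{Nt}} .$$
Summing over rounds gives
$$-\sum_{t=1}^T\mathbf EH(t)\le8\sqrt{\frac{MT}N}+1.\tag{13}$$

Insert (12) and (13) in Lemma 4. Since $2/\lambda\le\gamma/4$, we obtain
$$\bar R(T)+\frac\gamma{2N}\mathbf EV\le B .$$
If $\gamma\ge2N/\lambda$, then $2/\lambda\le\gamma/N$, and (5) gives $R_i(T)\le2B$. ∎

**Proof of Theorem 2:** Write $c(s)=\sqrt{\log T/(Ns)}$. For $k\ge2$ and any $n\ge1$,
$$\sum_{s<n}c(s)\le2\sqrt{\frac{n\log T}N}\le\frac{\Delta_kn}4+\frac{4\log T}{N\Delta_k}.$$
Lemma 5 with $\theta=\Delta_k/8$ then gives
$$\mathbf EP_k\le\frac{\Delta_k}2\mathbf E\bar n_k+\frac{4(1+\log T)}{N\Delta_k}+\frac2\lambda\mathbf EV_k+\frac32\ell .\tag{14}$$

The contribution of arm 1 must cancel against $\sum_tH(t)$. Define
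$$\nu(t)=\max_in_{i,1}(t),\qquad g(t)=\nu(t)-\nu(t-1)\in\{0,1\},\qquad h(t)=\frac{\Sigma_{\nu(t)}(t)}{N\nu(t)}+c(\nu(t)).$$
For agent $i$, put
$$Z_i(t)=S_{i,1}(n_{i,1}(t)),\qquad \omega_i(t)=\sum_{s=n_{i,1}(t)}^{\nu(t)-1}\frac1s .$$
Then $\omega_i(0)=0$, and
$$\omega_i(t)-\omega_i(t-1)=\frac{g(t)}{\nu(t-1)}-\frac{\mathbb 1(a_i(t)=1)}{n_{i,1}(t-1)} .$$
The value $\omega_i(t)$ is determined by the rewards up to time $t-1$, and $Z_i$ is a martingale. So $\mathbf E[(Z_i(t)-Z_i(t-1))\,\omega_i(t)]=0$. Summation by parts yields
$$\mathbf E\sum_{s=1}^{n_{i,1}(T)-1}\xi_{i,1}(s)=\mathbf E\sum_{t=1}^Tg(t)\frac{Z_i(t-1)}{\nu(t-1)}-\mathbf E\big[Z_i(T)\,\omega_i(T)\big].$$
By (3), (4) and Lemma 2,
$$|Z_i(T)\,\omega_i(T)|\le Y_1\sum_{s=n_{i,1}(T)}^{\nu(T)-1}s^{-1/2}\le\frac2\lambda V_1+\frac32Y_1^2 .$$
Also $\sum_{s<n_{i,1}(T)}c(s)\le\sum_tg(t)\,c(\nu(t-1))$. Averaging over $i$ gives
$$\mathbf EP_1\le\mathbf E\sum_{t=1}^Tg(t)h(t-1)+\frac2\lambda\mathbf EV_1+\frac32\ell .$$

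Lemma 6(b) says that $H(t)\ge h(t-1)-\zeta(t)$. Since $h\ge-1$, we have
$$(g(t)-1)\,h(t-1)\le\mathbb 1\big(h(t-1)<0\big).$$
The event on the right implies $\Sigma_s(t-1)\le-Ns\,c(s)$ for some $s\le T$. By Lemma 1, its probability is at most $T\cdot T^{-2}$. Hence
$$\mathbf EP_1-\sum_{t=1}^T\mathbf EH(t)\le2+\frac2\lambda\mathbf EV_1+\frac32\ell .\tag{15}$$

Insert (14) and (15) in Lemma 4 and use $2/\lambda\le\gamma/(4N)$. This gives
$$\frac12\bar R(T)+\frac\gamma{2N}\mathbf EV\le\sum_{k\ge2}\frac{4(1+\log T)}{N\Delta_k}+\Gamma .$$
By (5), $R_i(T)$ is at most four times the left side. ∎

**Proof of Remark 2:** The derivative of $(2b/(a+b))^2$ with respect to $b$ is $8ab/(a+b)^3\in[0,2/a]$. The modified index therefore lies between $Q_{i,k}(t)$ and $Q_{i,k}(t)+2\gamma D/n_{i,k}(t-1)$, where $Q$ is computed from the true counts. Thus
$$Q_{i,1}(t)\le Q_{i,a_i(t)}(t)+\frac{2\gamma D}{n_{i,a_i(t)}(t-1)} .$$
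This adds at most $2\gamma DM(1+\log T)$ to the right side of (8). No other step uses how the actions are chosen, beyond their being determined by the past. ∎

### B.5 The Hard Catch-Up Rule

**Proof of Theorem 3:** Let arm 1 always return $1/2$. Let arm 2 be Bernoulli with mean $1/2-\Delta$, where $\Delta=1/(20\sqrt T)$. Say that agent $j$ *supports level $s$* if the means of its first $s$ and its first $s+1$ rewards from arm 2 both exceed $1/2$.

For a fair coin, the mean of $s$ tosses exceeds $1/2$ with probability at least $1/4$. By Pinsker's inequality, the bias changes this probability by at most $\Delta\sqrt{2s}\le\sqrt2/20$ when $s\le T$. The next reward equals 1 with probability at least $0.45$. So each agent supports level $s$ with probability at least
$$0.45\Big(\frac14-\frac{\sqrt2}{20}\Big)>\frac1{13}.$$
By independence and a union bound, every level $s\le T$ has a supporter with probability at least $1-Te^{-N/13}\ge1/2$. We work on this event.

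Let $y(t)=\min_jn_{j,2}(t)$. On the complete graph, for $t\ge1$,
$$m_{i,k}(t)=\max\Big\{n_{i,k}(t),\ \max_jn_{j,k}(t-1)\Big\}.$$
Since $n_{i,1}(t)+n_{i,2}(t)=t+2$, it follows that
$$1\in\mathcal A_i(t)\iff n_{i,2}(t)\ge y(t-1)+3,$$
$$2\in\mathcal A_i(t)\iff\max_jn_{j,2}(t-1)\ge n_{i,2}(t)+2 .$$

We claim that $y(t)=s\le t/2$ and $t+5\le T$ imply $y(t+5)>s$. Suppose instead that $y=s$ throughout $[t,t+5]$, and let $j$ support level $s$.

Consider $t'\in\{t+1,t+2\}$ with $n_{j,2}(t')\le s+1$. Then $1\notin\mathcal A_j(t')$. Moreover, $\bar x_{j,2}(t')>1/2=\bar x_{j,1}(t')$ and $n_{j,2}(t')\le n_{j,1}(t')$, so arm 2 has the strictly larger index. Whether or not $\mathcal A_j(t')$ is empty, agent $j$ pulls arm 2 next. Hence $n_{j,2}(t+3)\ge s+2$.

At time $t+4$, every agent $i$ with $n_{i,2}(t+4)=s$ therefore has $\mathcal A_i(t+4)=\{2\}$ and pulls arm 2 next. This gives $y(t+5)>s$, a contradiction, and proves the claim.

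By induction, $y(5q)\ge q$ whenever $5q\le T$. Thus $y(T)\ge\max\{1,\lfloor T/5\rfloor\}\ge T/10$, and
$$R_i(T)\ge\frac12\cdot\frac T{10}\cdot\Delta=\frac{\sqrt T}{400}. \qquad ∎$$
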